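\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Hn}{\mathcal H^{n}}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\res}{\,\llcorner\,}
\newcommand{\jh}{\langle h\rangle}

\title[Edge sets of real order total variation]{Edge sets of real order total variation: a Dini condition at every order other than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask on which sets of codimension one the derivative of a function with bounded Riemann--Liouville total variation $TV^r$ can concentrate. For $r=1$ these are the rectifiable sets. We show that every other order $r>0$ forces more: the set is covered by Lipschitz graphs of Besov class $B^1_{1,1}$. This condition is also sufficient, provided that for non-integer $r$ the normals lie in the open positive orthant; the closed orthant is necessary. For $r=2$ we obtain a characterization of the jump sets of gradients of functions with bounded Hessian.
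\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Total variation is used in image processing because it tolerates edges. In the ROF model \cite{ROF} the reconstructed image belongs to $BV$, so its gradient may concentrate on hypersurfaces, and it is known exactly on which ones. The jump set of a $BV$ function is rectifiable \cite{AFP}. Conversely, by Gagliardo's trace theorem, every rectifiable set is a jump set up to a null set.

Fractional orders have also been used in imaging, see for instance \cite{ZC}. Liu, Lu and He \cite{LLH}, following \cite{LL}, consider a whole scale of semi-norms $TV^r$, $r>0$, and propose to optimize over the order. They prove that the derivative of order $r$ of a function with finite $TV^r$ is a measure. In this article we ask how the choice of $r$ affects the hypersurfaces on which that measure can concentrate.

Throughout, $N\ge2$, $n:=N-1$ and $Q:=(0,1)^N$. A Borel set is \emph{rectifiable} if countably many $C^1$ hypersurfaces cover it up to an $\Hn$-null set. We write $r=k+s$, with $k\ge0$ an integer and $s\in(0,1]$.

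\begin{define}
Let $\partial_i^s$ be the left-sided Riemann--Liouville derivative in $x_i$, with $\partial_i^1=\partial_i$.
\begin{enumerate}[1.]
\item A function $u\in L^1(Q)$ belongs to $BV^r(Q)$ if the distribution
\[
D^ru:=(\partial^\alpha\partial_i^su)_{1\le i\le N,\ |\alpha|=k}
\]
is a finite measure on $Q$.
\item The \emph{edge set of order $r$} of $u\in BV^r(Q)$ is
\[
J^r_u:=\Big\{x\in Q:\ \limsup_{t\to0}t^{-n}|D^ru|(B(x,t))>0\Big\}.
\]
\end{enumerate}
\end{define}

This is the space of \cite{LLH}, and $|D^ru|(Q)$ is comparable to $TV^r(u)$. Up to null sets, $J^1_u$ is the jump set of $u$ and $J_u^2$ is the jump set of $\nabla u$. The model edge of order $r$ is the profile $(\nu\cdot x-c)_+^{r-1}$, which is continuous for $r>1$ and unbounded for $r<1$. We set
\[
\mathcal C_r:=\begin{cases}(0,\infty)^N&\text{if }r\notin\N,\\ \R^N&\text{if }r\in\N,\end{cases}
\qquad M(\nu):=(\nu_i^s\nu^\alpha)_{i,\alpha}\quad\text{for }\nu\in\overline{\mathcal C_r}.
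\]

\begin{define}
A \emph{Dini graph} is the graph, in some orthonormal coordinates, of a Lipschitz function $g\in B^1_{1,1}(\R^n)$. That is, $g$ is Lipschitz, integrable, and
\[
[g]:=\int_{\R^n}\int_{\R^n}\frac{|g(y+h)-2g(y)+g(y-h)|}{|h|}\,\frac{dh}{|h|^n}\,dy<\infty .
\]
A Borel set is \emph{Dini rectifiable} if countably many Dini graphs cover it up to an $\Hn$-null set.
\end{define}

For any compactly supported Lipschitz function, this integral becomes finite when the first quotient is squared (compare \cite{Dor}). Thus the deviation of a rectifiable set from flatness is square summable over the scales, while Dini rectifiability asks for it to be summable. Our main result is that every order other than one enforces the stronger property.

\begin{theorem}[see Section \ref{sec_nec}]\label{thm_nec}
Let $r>0$, $r\neq1$, and $u\in BV^r(Q)$.
\begin{enumerate}[1.]
\item The set $J^r_u$ is Dini rectifiable.
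\item Its unit normal can be oriented so that $\nu\in\overline{\mathcal C_r}$ a.e. Moreover, $D^ru\res J^r_u=\theta M(\nu)\,\Hn\res J^r_u$ for a real function $\theta$ which is a.e.\ nonzero.
\end{enumerate}
\end{theorem}

No further regularity holds, either for the set or for the density.

\begin{theorem}[see Section \ref{sec_suf}]\label{thm_suf}
Let $r>0$, let $E\subset Q$ be Dini rectifiable with unit normal $\nu\in\mathcal C_r$ a.e., and let $\theta\in L^1(\Hn\res E)$. Then there are $u\in BV^r(Q)$ and an integrable $f$ such that
\[
D^ru=\theta M(\nu)\,\Hn\res E+f\,dx,\qquad \|u\|_{L^1}+|D^ru|(Q)\le C\int_E|\theta M(\nu)|\,d\Hn ,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor}
Call $E\subset Q$ an \emph{$r$-edge} if it agrees, up to an $\Hn$-null set, with $J^r_u$ for some $u\in BV^r(Q)$.
\begin{enumerate}[1.]
\item Let $r\in\{2,3,\dots\}$. A Borel set is an $r$-edge if and only if it is Dini rectifiable.
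\item Let $r\notin\N$, and let $E$ be rectifiable with $\nu_1\cdots\nu_N\ne0$ a.e. Then $E$ is an $r$-edge if and only if it is Dini rectifiable and, at a.e.\ point, $\nu_1,\dots,\nu_N$ have the same sign.
\end{enumerate}
\end{corollary}

The hypothesis $\nu_1\cdots\nu_N\neq0$ holds for almost every rotation of a given rectifiable set. Without it the conditions of Theorem \ref{thm_nec} remain necessary, but for $r\notin\N$ we do not know whether they are sufficient.

The Dini class lies strictly between the familiar ones.

\begin{theorem}[see Section \ref{sec_ex}]\label{thm_ex}
There are Lipschitz graphs $\Sigma_1,\Sigma_2$, meeting $Q$ and with normals in $(0,\infty)^N$, with the following properties.
\begin{enumerate}[1.]
\item $\Hn(\Sigma_1\cap J^r_u)=0$ for all $r\ne1$ and all $u\in BV^r(Q)$.
\item $\Sigma_2\cap Q$ is an $r$-edge for all $r>0$, but $\Sigma_2$ meets every $C^{1,\gamma}$ hypersurface, $\gamma>0$, in an $\Hn$-null set.
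\end{enumerate}
\end{theorem}

Riemann--Liouville $BV$ and Sobolev spaces in one variable are studied in \cite{BLNT,CC}. In several variables, fine properties are known for the Riesz fractional gradient \cite{CS,CSS}. That gradient is the ordinary gradient of a potential, and it produces every $BV$ gradient \cite[Lemma 3.28]{CS}. So it can concentrate on any rectifiable set, and Theorem \ref{thm_nec} separates the two fractional theories.

For differential operators, the direction of the singular part and the rectifiability of the edge set follow from the theorems of De Philippis and Rindler \cite{DPR} and of Arroyo-Rabasa, De Philippis, Hirsch and Rindler \cite{ADHR}; see also \cite{AR}. Section \ref{sec_rect} adapts their method to the nonlocal, nonsmooth symbol of $D^r$. Those results stop at rectifiability, as they must, since they include the gradient.

To our knowledge Corollary \ref{cor} is new even for functions of bounded Hessian \cite{Dem,ABC}. Three results are close to that case. The creases of convex functions are $C^2$-rectifiable \cite{Al}. The trace space of $W^{2,1}$ on a hyperplane is $B^1_{1,1}$ \cite{Us}, which suggests the class. Finally, Costabel \cite{Cos}, following Filonov, uses lacunary boundaries on which sufficiently regular functions with zero trace have zero normal derivative; our $\Sigma_1$ is in the same spirit.

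The main new tool is Lemma \ref{lem_field}. It provides test fields which annihilate derivatives of order $r$, vanish on a given hyperplane, and have a prescribed normal derivative there. They exist because $w\mapsto w^r$ is not a M\"obius map when $r\ne1$, and they detect the deviation of an edge from a hyperplane to first order.

Section \ref{sec_prel} fixes notation. Section \ref{sec_der} localizes $D^ru$ and proves that the edge set is rectifiable. The three theorems above are proved in Section \ref{sec_geo}.

\section{Preliminary results on symbols and dyadic decompositions}\label{sec_prel}

We write $\hat f(\xi)=\int e^{-\ii x\cdot\xi}f\,dx$. The dot product is bilinear, powers are principal values, and $\|\mu\|$ is the total mass of $|\mu|$. Functions on $Q$ are extended by zero.

Let $\mathbb I_i^s$ be convolution in $x_i$ with $t_+^{s-1}/\Gamma(s)$. For $s<1$ we have $\partial_i^s=\partial_i\mathbb I_i^{1-s}$, and the adjoint of $\partial_i^s$ is the right-sided derivative $\partial^s_{i,R}$. On $\R^N$ the symbol of $\partial^s_i$ is $(\ii\xi_i)^s$, and Marchaud's formula holds (see \cite{SKM}):
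\begin{equation}\label{march}
\partial_i^sf(x)=c_s\int_0^\infty\frac{f(x)-f(x-he_i)}{h^{1+s}}\,dh,\qquad c_s=\frac{s}{\Gamma(1-s)}.
\end{equation}
For $f\in L^1$ it is understood in the sense of distributions. It gives $\|\partial_i^sf\|_1\le C(\|f\|_1+\|\partial_if\|_1)$. The symbol of $D^r$ is
\[
m(\xi):=\big((\ii\xi_i)^s(\ii\xi)^\alpha\big)_{i,\alpha}.
\]
The component with $\alpha=ke_i$ is the symbol $(\ii\xi_i)^r$ of $\partial_i^r$.

\begin{remark}\label{rem_sym}
Let $\xi\ne0$, and let $\sigma\neq0$ be a real vector in $\mathbb C\,m(\xi)$. Then $\xi_i=0$ if and only if $\sigma_{i,\alpha}=0$ for all $\alpha$. If $\xi_i\xi_j\xi^\alpha\ne0$, then $\sigma_{i,\alpha}/\sigma_{j,\alpha}=(\ii\xi_i)^s/(\ii\xi_j)^s$. For $s<1$ this number is real only if $\xi_i\xi_j>0$. Hence $\sigma$ determines the line $\R\xi$, this line contains a unit vector $\nu\in\overline{\mathcal C_r}$, and $\sigma\in\R M(\nu)$.
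\end{remark}

\begin{remark}\label{rem_null}
We call $\Phi(x)=\int e^{-\ii x\cdot\xi}\Theta(\xi)\,d\xi$ a \emph{null field} if $\Theta\in C_c^\infty$ and $\Theta\cdot m=0$. Translates and positive dilates of null fields are null fields. If $v\in L^1(\R^N)$ and $D^rv$ is a finite measure on $\R^N$, then
\[
\int\Phi\cdot dD^rv=\int(\Theta\cdot m)\,\hat v\,d\xi=0 .
\]
\end{remark}

On $\R^d$ we fix a real even Schwartz function $\phi$ with $\hat\phi=1$ on $B(0,1)$ and $\hat\phi=0$ outside $B(0,2)$. We put $\phi_j:=2^{jd}\phi(2^j\cdot)$ and $\psi:=\phi_1-\phi_0$, and dilate other kernels in the same way. For a Lipschitz function $g$ on $\R^n$ we write
\[
g_j:=\phi_j*g,\qquad \Delta_jg:=g_{j+1}-g_j=\psi_j*g .
\]
Then $\Delta_jg=\phi_{j+2}*\Delta_jg$, and
\begin{equation}\label{lip}
2^j\|g-g_j\|_\infty+2^{j(1-l)}\|\nabla^lg_j\|_\infty\le C_l\operatorname{Lip}g\qquad(l\ge1).
\end{equation}
We shall also use
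\begin{equation}\label{besov}
\sum_j2^j\|\Delta_jg\|_1\le C[g],\qquad [f]\le C\big(2^j\|f\|_1+2^{-j}\|\nabla^2f\|_1\big)\quad\text{for every }j .
\end{equation}
The first bound holds because $\psi$ is even, has mean zero, and satisfies $\sum_j2^j|\psi_j(h)|\le C|h|^{-n-1}$. For the second, split the integral at $|h|=2^{-j}$.

\section{The derivative of a function with bounded real order total variation}\label{sec_der}

\subsection{Localization}

We first pass from the cube to the whole space.

\begin{lemma}\label{lem_loc}
If $u\in BV^r(Q)$ and $\chi\in C_c^\infty(Q)$, then $D^r(\chi u)-\chi D^ru\in L^1(\R^N)$.
\end{lemma}

\begin{proof}
For integer $r$ this is the Leibniz rule, so let $s<1$. By \eqref{march}, $\partial_i^s(\chi u)=\chi\partial_i^su+\mathcal R_iu$, where
\[
\mathcal R_if(x):=c_s\int_0^\infty\frac{\chi(x)-\chi(x-he_i)}{h^{1+s}}f(x-he_i)\,dh .
\]
The operator $\mathcal R_i$ is bounded on $W^{l,1}(\R^N)$ for every $l\ge0$. This settles the case $k=0$.

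Let $k\ge1$. The $k$-th derivatives of $v_i:=\partial_i^su|_Q$ are finite measures, so $v_i\in W^{k-1,1}(Q)\cap BV(Q)$. By the Leibniz rule it suffices to prove that $\mathcal R_iu\in W^{k,1}(\R^N)$. We write $x=(x_i,\hat x)$.

\emph{Step 1.} We claim that, for a constant $a_i$,
\begin{equation}\label{rep}
u=\mathbb I_i^sv_i+a_i(x_1\cdots x_N)^{s-1}\quad\text{in }Q.
\end{equation}
Integrating in $x_i$ gives $\mathbb I_i^{1-s}u=\mathbb I_i^1v_i+b(\hat x)$ with $b\in L^1$. Since $\mathbb I_i^{1-s}$ is injective, $u=\mathbb I^s_iv_i+b\,x_i^{s-1}/\Gamma(s)$. Let $j\ne i$ and $\zeta\in C_c^\infty((0,1)^n)$. The function
\[
t\mapsto\int u(t,\hat x)\,\partial^s_{j,R}\zeta\,d\hat x=\int v_j(t,\hat x)\,\zeta\,d\hat x
\]
belongs to $BV(0,1)$. It is therefore bounded, and its integral of order $1-s$ tends to $0$ as $t\to0$. Thus $\int b\,\partial^s_{j,R}\zeta=0$, that is, $\partial_j^sb=0$. By the same representation in the variable $x_j$, the function $x_j^{1-s}b$ is independent of $x_j$. This holds for all $j\ne i$, and \eqref{rep} follows.

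\emph{Step 2.} We claim that $u\in W^{k,1}_{\rm loc}(Q)$. Let $1\le|\beta|\le k$, and use \eqref{rep} with an index $i$ for which $\beta_i\ge1$. Split the kernel of $\mathbb I_i^s$ into a smooth part and a part supported in $[0,\delta]$ with $L^1$ norm $O(\delta^s)$. The first part contributes an integrable function to $\partial^\beta u$, since the $x_i$-derivatives can be put on the kernel. In $(\delta,1-\delta)^N$, the second contributes a measure of mass $O(\delta^s)$. Letting $\delta\to0$ shows that $\partial^\beta u$ is a Radon measure without singular part.

\emph{Step 3.} Let $\chi$ be supported in $(2\delta,1-2\delta)^N$, and let $\zeta\in C^\infty_c(0,1)$ equal $1$ on $[\delta,1-\delta]$. With $\tilde u:=u\prod_{j\ne i}\zeta(x_j)$ we have
\[
\mathcal R_iu=\mathcal R_i(\zeta(x_i)\tilde u)+c_s\chi(x)\int_0^\delta\frac{(1-\zeta(t))\,\tilde u(t,\hat x)}{(x_i-t)^{1+s}}\,dt .
\]
The first term is in $W^{k,1}$ by Step 2. In the second, the kernel is smooth on the support of $\chi$. The $\hat x$-derivatives of $\tilde u$ up to order $k$ have finite mass in $Q$ by \eqref{rep}, and they are functions by Step 2. So this term is in $W^{k,1}$ as well.
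\end{proof}

\subsection{Rectifiability of the edge set}\label{sec_rect}

The result of this subsection is the following.

\begin{proposition}\label{prop_rect}
Let $r>0$ and $u\in BV^r(Q)$. Then $|D^ru|\ll\Hn$, the set $J^r_u$ is rectifiable, and Statement 2 of Theorem \ref{thm_nec} holds.
\end{proposition}

We need a version of \cite[Theorem 1.3]{ADHR} for the symbol $m$. As there, the proof plays a weak type estimate against positivity. Write $D^ru=\sigma|D^ru|$.

\begin{lemma}\label{lem_proj}
Let $V$ be a hyperplane through the origin, and let $S\subset Q$ be a Borel set whose orthogonal projection on $V$ is $\Hn$-null. Then for $|D^ru|$-a.e.\ $x\in S$ there is $\xi\in V\setminus\{0\}$ with $\sigma(x)\in\mathbb C\,m(\xi)$.
\end{lemma}

\begin{proof}
Otherwise the essential range of $\sigma|_S$ contains a unit vector $\sigma_0$ lying in no such $\mathbb C\,m(\xi)$. On $V\setminus\{0\}$ define
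\[
q:=\frac{|m|^2\sigma_0-(\sigma_0\cdot m)\,\overline m}{|m|^2-|\sigma_0\cdot m|^2}.
\]
This function is continuous and positively $0$-homogeneous, with $q\cdot m=0$ and $q\cdot\sigma_0=1$.

\emph{Step 1.} Fix a Schwartz function $\gamma\ge0$ on $V$ with $\gamma(0)>0$ and $\operatorname{supp}\hat\gamma\subset B(0,1)$. For a finite vector measure $\rho$ on $V$, let $T^*\rho:=\sup_{l\in\mathbb Z}|\mathcal F^{-1}(\hat\gamma_l\,q\cdot\hat\rho)|$. By the maximal theorem, $T^*$ is bounded on $L^2$. We claim that
\begin{equation}\label{weak}
a\,|\{T^*\rho>a\}|\le C\|\rho\|\qquad(a>0).
\end{equation}

Let $\mathcal A$ be the algebra of Fourier transforms of functions in $L^1(V,(1+|x|)^{s/2}dx)$. By \eqref{march}, $D^r$ maps Schwartz functions into $L^1(\R^N,(1+|x|)^{s/2}dx)$. Projecting on $V$, we see that $m|_V$ agrees locally with elements of $\mathcal A$. This property is preserved by conjugation and products. By Wiener's lemma for Beurling algebras \cite{RS}, it is also preserved by taking reciprocals away from zeros. Hence $q\hat\psi=\hat K$ with $K\in L^1(V,(1+|x|)^{s/2}dx)$.

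Now $\gamma_l*K_j=0$ for $l\le j$, while $\gamma_l*K_j=(\gamma_l*\phi_{j+2})*K_j$ for $l>j$. After rescaling by $2^j$, the functions in parentheses form a bounded set of Schwartz functions. So the $\ell^\infty$-valued kernels $\mathbf K_j:=(\gamma_l*K_j)_l$ satisfy
\[
\int|\mathbf K_j|(1+2^j|x|)^{s/2}dx\le C,\qquad\int|\nabla\mathbf K_j|\,dx\le C2^j.
\]
Consequently
\[
\sum_j\int_{|x|>2|y|}|\mathbf K_j(x-y)-\mathbf K_j(x)|\,dx\le C\sum_j\min\{2^j|y|,(2^j|y|)^{-s/2}\}\le C .
\]
A Banach space valued convolution operator which is bounded on $L^2$ and satisfies this H\"ormander condition is of weak type $(1,1)$ \cite{BCP}. We apply this to finite ranges of $j$ and $l$, where $\rho$ may be replaced by the function $\phi_{l'}*\rho$ with $l'$ large. Passing to the limit gives \eqref{weak}.

\emph{Step 2.} Given $\e>0$, choose a compact set $S'\subset S$ on which $|\sigma-\sigma_0|\le\e$ and such that $\lambda:=|D^ru|\res S'\ne0$. Choose $\chi\in C_c^\infty(Q;[0,1])$ equal to $1$ on $S'$, with $\int_{Q\setminus S'}\chi\,d|D^ru|\le\e\|\lambda\|$. By Lemma \ref{lem_loc},
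\[
D^r(\chi u)=\sigma_0\lambda+\rho+f,\qquad\|\rho\|\le3\e\|\lambda\|,\quad f\in C_c(\R^N).
\]
Denote projections on $V$ by primes. Restricting the Fourier transform to $V$ and multiplying by $q$ gives $\widehat{\lambda'}=-q\cdot(\widehat{\rho'}+\widehat{f'})$. The dyadic maximal function of $\lambda'$ therefore satisfies
\[
\mathcal M\lambda'\le C\sup_l\gamma_l*\lambda'\le C(T^*\rho'+T^*f').
\]
Since $\lambda'$ is singular, it is carried by the maximal dyadic cubes $W$ with $\lambda'(W)>a|W|$. These cubes satisfy $\lambda'(W)\le2^na|W|$. Thus
\[
2^{-n}\|\lambda\|\le a|\{\mathcal M\lambda'>a\}|\le C\e\|\lambda\|+Ca^{-1}\|f'\|_2^2 ,
\]
with $C$ independent of $\e$. For small $\e$, letting $a\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_rect}]
Let $S$ be purely unrectifiable with $\Hn(S)<\infty$; this includes null sets. By the Besicovitch--Federer theorem \cite[Theorem 18.1]{Mat}, its projection on almost every hyperplane is null. Choose $N$ such hyperplanes with intersection $\{0\}$. By Lemma \ref{lem_proj} and Remark \ref{rem_sym}, at $|D^ru|$-a.e.\ point of $S$ the vector $\sigma$ determines a line contained in all of them. Hence $|D^ru|(S)=0$.

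The set $J:=J^r_u$ has $\sigma$-finite $\Hn$ measure, and $\Hn\res J\ll|D^ru|$ \cite[Theorem 6.9]{Mat}. It follows that $J$ is rectifiable and that $D^ru\res J=Z\,\Hn\res J$ with $Z\ne0$ a.e. Let $\nu$ be a unit normal to $J$. By Remark \ref{rem_sym}, it remains to show that $Z\in\mathbb C\,m(\nu)$ a.e.

By the area formula, $J\cap\{\nu_i=0\}$ has null projection on $e_i^\perp$. So Lemma \ref{lem_proj} gives $Z_{i,\alpha}=0=m_{i,\alpha}(\nu)$ a.e.\ on this set.

For the other components, let $\mu:=D^r(\chi u)$ with $\chi\in C_c^\infty(Q)$. At $\Hn$-a.e.\ $x\in J\cap\{\chi=1\}$ we have $\sup_tt^{-n}|\mu|(B(x,t))<\infty$, and the blow-ups of $\mu$ converge to $Z(x)\Hn\res\nu(x)^\perp$ \cite[Chapter 2]{AFP}. The growth bound allows Schwartz test functions. Thus Remark \ref{rem_null} gives, for every null field,
\[
0=Z(x)\cdot\int_{\nu^\perp}\Phi\,d\Hn=(2\pi)^n\,Z(x)\cdot\int_\R\Theta(\tau\nu)\,d\tau .
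\]
Let $a=(i,\alpha)$ and $b=(j,\beta)$ be indices with $\nu_i\nu_j\ne0$. Then $m_a$ and $m_b$ are smooth near $\nu$, so we may take $\Theta=\varphi\,(m_be_a-m_ae_b)$, with $\varphi\ge0$ a bump function at $\nu$. By homogeneity, $Z_am_b(\nu)=Z_bm_a(\nu)$, as required.
\end{proof}

\section{Geometric properties of the edge set $J^r_u$}\label{sec_geo}

\subsection{Necessity of the Dini condition}\label{sec_nec}

We write $x=(y,z)\in\R^n\times\R$. For a Lipschitz function $g$, let $\lambda_g$ be the image of Lebesgue measure under $y\mapsto(y,g(y))$. Theorem \ref{thm_nec} will follow from the next estimate.

\begin{proposition}\label{prop_main}
Let $r\ne1$, let $v\in L^1(\R^N)$ be such that $D^rv$ is a finite measure, and let $g$ be Lipschitz with compact support. Let $f(y)$ be the density of $\mu:=(\partial_1^rv,\dots,\partial_N^rv)$ with respect to $\lambda_g$. Then almost all of $\{f_N\ne0\}$ is covered by countably many compact sets $F$ such that
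\begin{equation}\label{goal}
\sum_{j\ge0}2^j\|w_j\Delta_jg\|_1<\infty,\qquad w_j(y):=\frac{(1+|y|)^{-n-1}}{(1+2^j\operatorname{dist}(y,F))^{1/2}} .
\end{equation}
\end{proposition}

We first construct the test fields. A $\mathbb C^N$-valued field is paired with the components $\partial_1^r,\dots,\partial^r_N$ of $D^r$. The following lemma is the only place where $r\neq1$ is used.

\begin{lemma}\label{lem_field}
Let $r\ne1$ and $L>0$. There is a bounded family $\{\Psi_p:p\in\R^n,\ |p|\le L\}$ in $\mathcal S(\R^N;\mathbb C^N)$ such that $(y,z)\mapsto\Psi_p(y,z-p\cdot y)$ is a null field and
\[
\Psi_p(y,0)=0,\qquad\partial_z\Psi_p(y,0)=\psi(y)\,e_N .
\]
\end{lemma}

\begin{proof}
Since $\hat\psi$ vanishes on $B(0,1)$, we can write $\psi(y)=\sum_{i=1}^n\int e^{-\ii y\cdot\eta}\vartheta_i(\eta)\,d\eta$, where $\vartheta_i\in C_c^\infty$ is supported in $\{|\eta_i|\ge1/(2n)\}$. Fix $\delta>0$ with $2\delta L<1/(4n)$. For $|\eta_i|>1/(4n)$, $|p|\le L$ and $\tau\in[\delta,2\delta]$, the functions
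\[
A_i:=(\ii(\eta_i-\tau p_i))^r,\qquad B:=(\ii\tau)^r
\]
are smooth and do not vanish.

We claim that $A_i,B,\tau A_i,\tau B$ are linearly independent functions of $\tau$ on every subinterval. Indeed, $A_i/B$ is a constant multiple of $w^r$, where $w=|\eta_i/\tau-p_i|$ is a nonconstant M\"obius function of $\tau$. A linear relation would make $w^r$ a M\"obius function of $w$. But its Schwarzian derivative is $(1-r^2)/(2w^2)\ne0$.

Fix a nonzero $\zeta\ge0$ in $C_c^\infty(\delta,2\delta)$. By inverting the Gram matrix of the four functions in $L^2(\zeta\,d\tau)$, we find $H_i(\eta,p,\tau)$, equal to $\zeta$ times a linear combination of their conjugates, such that
\[
\int H_iA_i\,d\tau=\int H_iB\,d\tau=\int\tau H_iB\,d\tau=0,\qquad\int\tau H_iA_i\,d\tau=-\ii .
\]
The function $H_i$ is smooth. By compactness, each of its derivatives is bounded for $\eta\in\operatorname{supp}\vartheta_i$ and $|p|\le L$. Then
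\[
\Psi_p(y,z):=\sum_{i=1}^n\iint e^{-\ii(y\cdot\eta+z\tau)}\,\vartheta_i\,H_i\,(Be_i-A_ie_N)\,d\eta\,d\tau
\]
is bounded in $\mathcal S$ and has the required values at $z=0$. Replacing $z$ by $z-p\cdot y$ changes the frequency to $\xi=(\eta-\tau p,\tau)$. There $(\ii\xi_i)^r=A_i$ and $(\ii\xi_N)^r=B$, so we obtain a null field.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_main}]
In this proof, constants $C$ depend only on $N$, $r$ and $\operatorname{Lip}g$. So does the number $\e>0$, which is fixed in Step 4. By $(\delta_j)$ we denote nonnegative summable sequences, which may depend on all the data and change from line to line. We set $\jh:=1+|h|$ and $\omega(t):=\min\{t,t^{-1/2}\}$, so that $\sum_j\omega(2^jt)\le C$ for all $t\ge0$.

\emph{Step 1: the sets $F$.} Let $c\in\mathbb Q^N$ with $c_N\ne0$, and let $j_0\in\N$. Let $\varrho$ be the projection on $\R^n$ of the measure
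\[
|\mu-c\lambda_g|\res\{|z-g(y)|\le2^{-j_0}\},
\]
and, using open balls, let
\[
F:=\{|y|\le j_0:\ \varrho(B(y,t))\le\e|c_N|t^n\text{ for }0<t\le2^{-j_0}\}.
\]
This set is compact. The Lebesgue density of $\varrho$ is $|f-c|$ plus a function whose integral is at most $|\mu|(\{0<|z-g(y)|\le2^{-j_0}\})$. Hence, as $j_0\to\infty$, the measure $\varrho$ decreases and its density tends to $|f-c|$ a.e. By the differentiation theorem, the sets $F$ cover almost all of $\{f_N\ne0\}$.

Fix a nonempty one. Dividing $v$ and $c$ by $c_N$, we may assume $c_N=1$. Put $b_j:=2^j\|w_j\Delta_jg\|_1$, which is a bounded sequence by \eqref{lip}. For $j,l\ge0$ the weights satisfy
\begin{equation}\label{weights}
w_j(y+2^{-j}h)\le\jh^{n+2}w_j(y),\qquad w_j\le2^{|j-l|/2}w_l .
\end{equation}
The first inequality and the identity $\Delta_jg=\phi_{j+2}*\Delta_jg$ give
\begin{equation}\label{bern}
\|w_j\nabla\Delta_jg\|_1+2^{-j}\|w_j\nabla^2\Delta_jg\|_1\le Cb_j .
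\end{equation}

\emph{Step 2: testing.} We measure the deviation of $g$ from an affine function by
\[
R_j(y,h):=2^j\big(g(y)-g_j(y-2^{-j}h)\big)-h\cdot\nabla g_j(y-2^{-j}h).
\]
By \eqref{lip} we have $|R_j|\le C\jh$ and $|\nabla_yR_j|\le C2^j\jh$. By Taylor's formula,
\begin{equation}\label{taylor}
|R_j(y,h)|\le2^j|g-g_j|(y)+2^{-j}|h|^2\int_0^1|\nabla^2g_j|(y-2^{-j}ah)\,da .
\end{equation}
Hence Plancherel's theorem yields
\begin{equation}\label{square}
\sum_j\|R_j(\cdot,h)\|_2^2\le C\jh^4\|\nabla g\|_2^2 .
\end{equation}

Let $j\ge j_0+3$, $y_0\in\R^n$ and $p:=\nabla g_j(y_0)$. We abbreviate
\[
h=2^j(y-y_0),\qquad R=R_j(y,h),\qquad t=2^j(z-g(y)).
\]
Then $R+t=2^j(z-g_j(y_0))-p\cdot h$, so $(y,z)\mapsto\Psi_p(h,R+t)$ is a null field. Therefore
\begin{equation}\label{test}
\int c\cdot\Psi_p(h,R)\,dy=-\int\Psi_p(h,R+t)\cdot d(\mu-c\lambda_g).
\end{equation}
With $K:=3n+7$, Lemma \ref{lem_field} gives
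\begin{align*}
|\Psi_p(h,R)-R\,\psi(h)e_N|&\le C\jh^{-K}R^2,\\
|\Psi_p(h,R+t)|&\le C\jh^{-K}\big(|R|\,\mathbf 1_{\{|t|\le1\}}+\omega(|t|)\big).
\end{align*}
In the second line we used $\Psi_p(h,0)=0$ when $|t|\le1$. When $|t|>1$ we used the decay of $\Psi_p$ and $|R|\le C\jh$.

Since $\psi$ annihilates affine functions, $2^{jn}\int R\,\psi(h)\,dy=2^j\Delta_jg(y_0)$. Also, $\omega(|t|)=0$ on the graph of $g$. So \eqref{test} implies
\[
2^j|\Delta_jg(y_0)|\le C2^{jn}\Big(|c|\int\frac{R^2}{\jh^{K}}\,dy+\int\frac{|R|}{\jh^{K}}\,d\varrho(y)+\int\frac{\omega(|t|)}{\jh^{K}}\,d|\mu|\Big).
\]
We multiply by $w_j(y_0)\le\min\{1,\jh^{n+2}w_j(y)\}$ and integrate in $y_0$. The first term is then summable in $j$ by \eqref{square}, and the third is summable because $\mu$ is finite. We are left with
\begin{equation}\label{step2}
b_j\le C\int w_jG_j\,d\varrho+\delta_j,\qquad G_j(y):=\int\jh^{-2n-5}|R_j(y,h)|\,dh .
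\end{equation}
Note that $G_j\le C$ and $\operatorname{Lip}G_j\le C2^j$.

\emph{Step 3: replacing $\varrho$ by Lebesgue measure.} On $F$ we have $\varrho\le C\e\,dy$. Partition the complement of $F$ into Whitney cubes $W$, whose diameters satisfy $d_W\le\operatorname{dist}(W,F)\le4d_W$. Put $\varrho_W:=\int_W(1+|y|)^{-n-1}d\varrho$. Then $\sum_W\varrho_W<\infty$.

If $d_W>2^{-j}$, the definition of $w_j$ gives $\int_Ww_jG_j\,d\varrho\le C(2^jd_W)^{-1/2}\varrho_W$.

If $d_W\le2^{-j}$, then $W$ lies in a ball of radius $6d_W\le2^{-j_0}$ centered on $F$, so $\varrho(W)\le C\e|W|$. Moreover, on $W$ the weight $w_j$ is comparable to a constant, and $G_j\le\inf_WG_j+C2^jd_W$. Hence
\[
\int_Ww_jG_j\,d\varrho\le C\e\int_Ww_jG_j\,dy+C2^jd_W\varrho_W .
\]
In both cases the error is $C\omega(2^jd_W)\varrho_W$, which is summable in $j$ and $W$. Thus
\begin{equation}\label{step3}
\int w_jG_j\,d\varrho\le C\e\int w_jG_j\,dy+\delta_j .
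\end{equation}

\emph{Step 4: absorption.} We have $g-g_j=\sum_{l\ge j}\Delta_lg$ and $g_j=g_0+\sum_{0\le l<j}\Delta_lg$. By \eqref{taylor}, \eqref{weights} and \eqref{bern},
\begin{align*}
\int w_jG_j\,dy&\le C2^j\|w_j(g-g_j)\|_1+C2^{-j}\|w_j\nabla^2g_j\|_1\\
&\le C2^{-j}+C\sum_{l\ge0}2^{-|j-l|/2}b_l .
\end{align*}
We combine this with \eqref{step2} and \eqref{step3}, and include the finitely many $b_j$ with $j<j_0+3$ in $\delta_j$. This gives
\[
b_j\le C_0\e\sum_{l\ge0}2^{-|j-l|/2}b_l+\delta_j\qquad(j\ge0),
\]
where $C_0=C_0(N,r,\operatorname{Lip}g)$. Fix $\e:=1/(24C_0)$. For $0<a\le1/4$ we have $\sum_j2^{-aj}2^{-|j-l|/2}\le12\cdot2^{-al}$. Since $(b_j)$ is bounded, $\sum_j2^{-aj}b_j$ is finite, and so it is at most $2\sum_j\delta_j$. Letting $a\to0$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_nec}]
Statement 2 is contained in Proposition \ref{prop_rect}. By the same proposition, almost all of $J_u^r$ is covered by countably many graphs of compactly supported Lipschitz functions over coordinate hyperplanes. After permuting the coordinates, consider one such graph $z=g(y)$.

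At a.e.\ point of $J_u^r$ on this graph we have $\nu_N\neq0$, so $\partial_N^ru$ has the nonzero density $\theta\nu_N^r$ there. By Lemma \ref{lem_loc}, Proposition \ref{prop_main} applies to $v=\chi u$. Using a sequence of cut-off functions exhausting $Q$, we cover almost all of $\{y:(y,g(y))\in J^r_u\}$ by countably many compact sets $F$ satisfying \eqref{goal}. It remains to show that the graph of $g$ over such a set lies on a Dini graph.

Let $d:=\operatorname{dist}(\cdot,F)$. Choose smooth functions $0\le\chi_j\le1$, equal to $1$ on $\{d\le2^{-j-1}\}$ and to $0$ on $\{d\ge2^{-j}\}$, with $|\nabla^l\chi_j|\le C_l2^{jl}$. The series
\[
\tilde g:=g_0+\sum_{j\ge0}\chi_j\Delta_jg
\]
converges uniformly and in $L^1$, and $\tilde g=g$ on $F$. At each point, the gradient of a partial sum equals $\nabla g_l$ or $\nabla g_l+\nabla(\chi_l\Delta_lg)$ for some $l$. So $\tilde g$ is Lipschitz by \eqref{lip}.

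On the support of $\chi_j$, the weight $w_j$ is bounded below uniformly in $j$. Hence \eqref{besov} and \eqref{bern} give $[\chi_j\Delta_jg]\le C_F\,2^j\|w_j\Delta_jg\|_1$. Since $g_0$ is a Schwartz function, $[\tilde g]<\infty$.
\end{proof}

\begin{remark}\label{rem_abs}
Let $r\ne1$, $u\in BV^r(Q)$, and let $g$ be any Lipschitz function on $\R^n$. Then
\[
\sum_{j\ge0}|\psi_j*\nabla g(y)|<\infty\qquad\text{for a.e.\ $y$ with }(y,g(y))\in J^r_u .
\]
For compactly supported $g$ this follows from the preceding proof and \eqref{bern}. In general we cut off $g$ outside $[-1,2]^n$, which changes the $j$-th term by $O(2^{-j})$ on $(0,1)^n$.
\end{remark}

\subsection{Construction of functions with prescribed edges}\label{sec_suf}

We turn to Theorem \ref{thm_suf}. The idea is to split the model profile into dyadic pieces, and to place the piece of width $2^{-j}$ along the graph of $g_j$.

Let $z=g(y)$ be a Dini graph in orthonormal coordinates $(y,z)$. The derivatives $\partial_i$ still refer to the standard coordinates. Put
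\[
\xi(p):=\nabla_x(z-p\cdot y),\qquad U:=\{p\in\R^n:\xi(p)\in\mathcal C_r\},\qquad O:=\{y:(y,g(y))\in Q\}.
\]

\begin{lemma}\label{lem_con}
Let $a\in C_c^\infty(O)$, $\eta\in C_c^\infty(U)$ and $\Lambda:=a\,\eta(\nabla g)M(\xi(\nabla g))\,\lambda_g$. Then there is $u\in BV^r(Q)$ with $D^ru-\Lambda\in L^1$ and $\|u\|_1+\|D^ru\|\le C\|\Lambda\|$, where $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $\Lambda\ne0$. Only the constant in the conclusion is claimed to be absolute. Since $\|\nabla^l\Delta_jg\|_1\le C2^{jl}\|\Delta_jg\|_1$, it follows from \eqref{besov} that
\begin{equation}\label{summ}
\sum_{j\ge0}2^{j(1-l)}\|\nabla^lg_j\|_1<\infty\qquad(l\ge2).
\end{equation}

Consider smooth functions $A(p,t)$ on $\R^n\times\R$ which vanish for $p$ outside a compact subset of $U$, and whose derivatives of all orders decay rapidly in $t$. Set
\[
T_j[A](y,z):=2^ja(y)\,A\big(\nabla g_j(y),2^j(z-g_j(y))\big).
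\]
We write $d:=2^{-j}\partial$ and $d_i^s:=2^{-js}\partial_i^s$. The notation $f_j\approx\tilde f_j$ means that $\sum_j\|f_j-\tilde f_j\|_1<\infty$.

\emph{Step 1: two rules.} First, for every multi-index $\beta$,
\begin{equation}\label{rule1}
d^\beta\big(d_iT_j[A]-T_j[\xi_i\partial_tA]\big)\approx0 .
\end{equation}
Indeed, each term on the left contains a factor $2^{-jl}\nabla^la$ with $l\ge1$, or a factor $2^{j(1-l)}\nabla^lg_j$ with $l\ge2$. By \eqref{lip}, the product of the remaining factors has bounded $L^1$ norm in $z$. So \eqref{summ} applies. Since $\|d_i^sf\|_1\le C(\|f\|_1+\|d_if\|_1)$, we may also apply $d_i^s$ to \eqref{rule1}.

Second, let $\int(1+h^2)|\mathcal K(h)|\,dh<\infty$ and $\mathcal K_jf(x):=\int_\R\mathcal K(h)f(x-2^{-j}he_i)\,dh$. Then
\begin{equation}\label{rule2}
\mathcal K_jT_j[A]\approx T_j\Big[\int\mathcal K(h)A(p,t-h\xi_i(p))\,dh\Big].
\end{equation}
To see this, note that $\|A(p,\cdot+\tau)-A(p',\cdot)\|_{L^1(\R)}\le C(|\tau|+|p-p'|)$. Taylor's formula for $a$, $\nabla g_j$ and $g_j$ then gives
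\[
\big\|T_j[A](\cdot-2^{-j}he_i)-T_j[A(p,t-h\xi_i(p))]\big\|_1\le C(1+h^2)2^{-j}\big(1+\|\nabla^2g_j\|_1\big).
\]
Integrating against $|\mathcal K|$ and using \eqref{summ} proves \eqref{rule2}.

\emph{Step 2: the dyadic pieces.} Let $\kappa$ be the function $\phi$ in dimension one, and let $\kappa^\sharp:=2\kappa(2\cdot)-\kappa$. The Fourier transform of $\kappa^\sharp$ vanishes near $0$, so there is a real Schwartz function $H$ with $\partial^{r+2}H=\kappa^\sharp$. We put $u_j:=2^{-jr}T_j[\eta H'']$ and claim that
\begin{equation}\label{piece}
D^ru_j\approx T_j[\eta M(\xi)\kappa^\sharp].
\end{equation}
For integer $r$ this follows from \eqref{rule1}.

For $s<1$, let $\mathcal K:=\partial^{2+s}(\frac12t_+^2e^{-t})$, so that $\hat{\mathcal K}(\tau)=(\ii\tau)^{2+s}(1+\ii\tau)^{-3}$. This kernel is the derivative of order $s$ of a function in $BV(\R)$, hence integrable by \eqref{march}, and it vanishes for $t<0$. It is $O(t^{-3-s})$ as $t\to\infty$: split $t_+^2e^{-t}$ into a part supported in $[0,t/2]$ and a smooth, exponentially small part. So \eqref{rule2} applies to it.

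Since $\xi_i>0$ on $U$ and $d_i^{2+s}=\mathcal K_j(1+d_i)^3$, rule \eqref{rule1} gives
\begin{align*}
\partial^\alpha\partial_i^su_j=d_i^sd^\alpha T_j[\eta H'']&\approx d_i^{2+s}d^\alpha T_j[\eta\,\xi_i^{-2}H]\\
&\approx\mathcal K_jT_j\big[\eta\,\xi_i^{-2}\xi^\alpha(1+\xi_i\partial_t)^3H^{(k)}\big].
\end{align*}
By \eqref{rule2} this is $\approx T_j[\tilde A]$, where the Fourier transform of $\tilde A$ in $t$ is
\[
\eta\,\xi_i^{-2}\xi^\alpha(\ii\xi_i\tau)^{2+s}(\ii\tau)^k\hat H(\tau)=\eta\,\xi_i^s\xi^\alpha\,\widehat{\kappa^\sharp}(\tau).
\]
This proves \eqref{piece}.

\emph{Step 3: telescoping.} Let $\Lambda_j:=T_j[\eta M(\xi)\kappa]$. Then
\[
\big\|T_j[\eta M(\xi)\kappa^\sharp]-(\Lambda_{j+1}-\Lambda_j)\big\|_1\le C\big(\|\nabla\Delta_jg\|_1+2^j\|\Delta_jg\|_1\big),
\]
which is summable. Let $\chi\in C_c^\infty(Q;[0,1])$ equal $1$ near the graph of $g$ over $\operatorname{supp}a$. The rapid decay of $H$ gives $\|(1-\chi)u_j\|_{W^{k+1,1}}=O(2^{-j})$. Altogether,
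\[
D^r(\chi u_j)\approx\Lambda_{j+1}-\Lambda_j .
\]
Since $g_j\to g$ uniformly and $\nabla g_j\to\nabla g$ a.e., we have $\Lambda_j\to\Lambda$ weakly$^*$ and $\|\Lambda_j\|_1\to\|\kappa\|_1\|\Lambda\|$. Therefore $u:=\chi\sum_{j\ge l}u_j$ satisfies $\|u\|_1=O(2^{-lr})$ and
\[
D^ru=\Lambda-\Lambda_l+f_l,\qquad\|f_l\|_1\to0\text{ as }l\to\infty .
\]
For large $l$ we obtain the lemma with $C=2+\|\kappa\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_suf}]
Up to a null set, $E$ is a disjoint union of countably many Borel pieces, each lying on a Dini graph. Subdividing, and reversing the $z$-axis where necessary, we may assume that $\nu=\xi(\nabla g)/|\xi(\nabla g)|$ on each piece.

On one piece, $\theta M(\nu)\Hn=b\,M(\xi(\nabla g))\lambda_g$, where $b\in L^1(\R^n)$ vanishes outside $O\cap\{\nabla g\in U\}$. The functions $a\,\eta(\nabla g)$ of Lemma \ref{lem_con} are dense among such $b$. By successive approximation, our measure is a series of measures $\Lambda$ as in that lemma, and the sum of their masses is at most twice its mass. We add the corresponding functions $u$, over the series and over all the pieces. The resulting series converges absolutely in the norm $\|u\|_1+|D^ru|(Q)$, and its sum has the required properties.
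\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Necessity is Theorem \ref{thm_nec}. For sufficiency, apply Theorem \ref{thm_suf} with an integrable $\theta>0$. At a.e.\ point of $E$ the measure $|D^ru|$ has positive $n$-dimensional density, so $\Hn(E\setminus J^r_u)=0$. Since $J^r_u$ is Lebesgue null, $|D^ru|(J_u^r\setminus E)=0$. As $\Hn\res J^r_u\ll|D^ru|$, this gives $\Hn(J^r_u\setminus E)=0$.
\end{proof}

\subsection{Comparison with Lipschitz and $C^{1,\gamma}$ rectifiability}\label{sec_ex}

\begin{proof}[Proof of Theorem \ref{thm_ex}]
Both examples are graphs of
\[
g(y):=\tfrac N2-y_1-\dots-y_n+\delta\,G(y_1),
\]
where $G$ is Lipschitz and $G(0)=0$. For small $\delta>0$ the graph meets $Q$, and its normal lies in $(0,\infty)^N$.

For Statement 1 we use the classical complex Riesz products (see \cite{Zy})
\[
P_j(t):=\prod_{l=1}^j\Big(1+\frac{\ii}{l}\cos16^lt\Big),\qquad1\le|P_j|\le C .
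\]
The frequencies of $P_j-P_{j-1}$ have modulus between $\frac{14}{15}16^j$ and $\frac{16}{15}16^j$. So $P_j$ converges in $L^2(0,2\pi)$ to a bounded function $P$, and, as functions of $y_1$, we have $\phi_{4j+1}*P=P_j$. In particular $P_j\to P$ a.e., and $|P|\ge1$.

For all but countably many $\vartheta$, we have $\operatorname{Re}(e^{\ii\vartheta}P)\ne0$ a.e. Fix such a $\vartheta$ and let $G':=\operatorname{Im}(e^{\ii\vartheta}P)$. Then
\[
\sum_{l\ge0}|\psi_l*\partial_1g(y)|\ge\delta\sum_{j\ge2}\big|\operatorname{Re}(e^{\ii\vartheta}P_{j-1}(y_1))\big|\,\frac{|\cos16^jy_1|}{j}.
\]
The series $\sum_jj^{-1}|\cos16^jt|$ diverges a.e., because $\int_A|\cos16^jt|\,dt\to2|A|/\pi$ for every bounded measurable set $A$. So the right-hand side is infinite a.e., and Remark \ref{rem_abs} gives Statement 1.

For Statement 2, let $G(t):=\sum_{j\ge1}j^{-2}16^{-j}\sin16^jt$. By \eqref{besov}, the product of $g$ with any cut-off function belongs to $B^1_{1,1}$. Hence $\Sigma_2\cap Q$ is an $r$-edge for all $r>0$, by Theorem \ref{thm_suf} as in the proof of Corollary \ref{cor}.

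Suppose that $\Sigma_2$ meets a $C^{1,\gamma}$ hypersurface in a set of positive measure. The tangent planes agree a.e.\ on this set. By Fubini's theorem, $G'$ is then $\gamma$-H\"older on a bounded set $A\subset\R$ with $|A|>0$. Let $h_j:=\pi16^{-j}$. The measure of
\[
A\cap(A-h_j)\cap\{|\cos16^jt|\ge1/2\}
\]
tends to $2|A|/3$. For large $j$ and $t$ in this set,
\[
|G'(t+h_j)-G'(t)|\ge j^{-2}-\pi\sum_{l<j}l^{-2}16^{l-j}\ge\tfrac12j^{-2}.
\]
This is not $O(h_j^\gamma)$, a contradiction.
\end{proof}

\end{document}
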